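\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\zd}[1]{\llbracket #1\rrbracket_n}
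\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Multiplicative heat flow at irrational imaginary times]{Zeros of polynomials under the multiplicative heat flow at irrational imaginary times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At real times of order $1/n$ and of the appropriate sign, the multiplicative heat flow
$\cH_{n,s}=\exp(-\frac s2((x\partial_x)^2-nx\partial_x))$
acts on the asymptotic distribution of positive or unitary zeros by a free multiplicative convolution. We study this flow at a fixed imaginary time $s=2\pi\ii\alpha$, with $\alpha$ irrational. Let $P_n$ be complex polynomials of degree $n$ whose zero distributions converge to a probability measure $\rho$ with support of zero area. We prove that the zero distribution of $\cH_{n,2\pi\ii\alpha}P_n$ converges to a rotation-invariant measure, obtained by maximizing the logarithmic potential of $\rho$ over circles. If $\rho$ is supported on $[0,\infty)$, this is the \emph{classical} multiplicative convolution of $\rho$ with the law of density $(2\pi|x|)^{-1}(1+|x|)^{-2}$.
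For a polynomial $\sum_j(-1)^{n-j}a_jx^j$ with positive zeros, we also locate individual zeros of its image. Every index $k$ for which an explicit variance $v_k$ is large enough, depending only on $\alpha$, contributes its own simple zero
\[
x_k=\frac{a_{k-1}}{a_k}\,\eee^{2\pi\ii\alpha(k-\frac{n+1}2)}\,(1+o(1)),\qquad v_k\to\infty .
\]
These zeros form a sunflower pattern. The error is uniform over all such polynomials, and no Diophantine condition is needed. If $\alpha$ is random with a density and $v_k\to\infty$, the rescaled zeros around the $k$-th point of the pattern converge in distribution to a Haar-random lattice.
\end{abstract}

\maketitle

\section{Multiplicative heat flow, imaginary time, and roots of polynomials}

\subsection{Introduction}
The time parameter of the classical Hermite polynomials can be removed by a dilation. Kabluchko~\cite{Kab} points out that this is impossible for their multiplicative analogues. He determines their zero distribution for real times of order $1/n$, where $n$ is the degree, and the answer is given by free probability.

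We ask what the underlying heat flow does to the zeros of a polynomial when the time is \emph{imaginary and not rescaled}. The answer depends on the arithmetic of the time. At every irrational multiple of $2\pi\ii$, every limiting zero distribution whose support has zero area is turned into an explicit rotation-invariant one. On the positive half-line, classical convolution then takes the place of free convolution. If the initial zeros are positive, we can also follow the zeros one at a time, under a condition on a local variance. They arrange themselves like the seeds of a sunflower.

\subsection{Multiplicative Hermite polynomials and the heat flow}
For $s\in\C$, the multiplicative heat operator acts on polynomials of degree at most $n$ by
\[
\cH_{n,s}:=\eee^{-\frac s2((x\partial_x)^2-nx\partial_x)},\qquad \cH_{n,s}\,x^j=\eee^{-\frac s2(j^2-nj)}x^j .
\]
The multiplicative Hermite polynomials are $H_n^*(x;s)=\cH_{n,s}(x-1)^n$. For a polynomial $P$ of degree $n$, let $\zd P$ be the probability measure giving mass $1/n$ to each zero, counted with multiplicity. Our starting point is the following result, in which $\mu^{(t)}$ is the free multiplicative normal distribution.

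\begin{theorem}[Real times of order $1/n$; {\cite[Theorem~2.10]{Kab}}]\label{theo:known}
Let $\deg P_n=n$ and let $\zd{P_n}$ converge weakly to a probability measure $\rho$. Suppose that $t\ge0$ and all zeros of the $P_n$ lie in $[0,\infty)$, or that $t\le0$ and all these zeros lie on the unit circle. Then $\zd{\cH_{n,t/n}P_n}$ converges weakly to $\rho\boxtimes\mu^{(t)}$.
\end{theorem}

Complex times appear in~\cite[Conjecture~2.6]{Kab} and in recent work on the heat flow such as~\cite{Jal,HF}, again on the scale $1/n$. We do not address that regime.

\subsection{Quadratic phases and roots of entire functions}\label{subsec:earlier}
For $s=2\pi\ii\alpha$, the flow multiplies the $j$-th coefficient by $\eee^{-\pi\ii\alpha j^2}$, up to a rotation of the variable. Power series with such phases have a long history. Nassif~\cite{Nas} and Littlewood~\cite{Lit} obtained precise information on the zeros for particular quadratic irrationals and smooth positive coefficients, and Tims~\cite{Tims} observed that Nassif's zeros form a slowly varying lattice. For coefficients $1/j!$ and every irrational $\alpha$, angular equidistribution of the zeros is due to Eremenko and Ostrovskii~\cite{EO}; see also Borichev, Nishry and Sodin~\cite{BNS}. Benatar, Borichev and Sodin~\cite{BBS} proved equidistribution on local scales for smooth positive coefficients and Diophantine $\alpha$.

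Our first theorem makes no assumption on the coefficients: only the limit of the initial zero distributions enters. The second locates individual zeros for every irrational $\alpha$, uniformly over the polynomials with positive zeros.

\section{Main results on the asymptotic zero distribution}

\subsection{Definition of the limit measure}
For a probability measure $\rho$ on $\C$, put
\[
U_\rho(x):=\int\log\frac{|x-y|}{1+|y|}\,\rho(\dd y),\qquad M_\rho(r):=\max_{|x|=r}U_\rho(x),\qquad r>0 .
\]
The denominator makes moment assumptions unnecessary. The function $U_\rho$ is subharmonic with $\Delta U_\rho=2\pi\rho$, so $M_\rho$ is a nondecreasing convex function of $\log r$. Its slope tends to $1$ as $r\to\infty$. Indeed, $M_\rho(r)\le\log r$ for $r\ge1$, and $M_\rho$ dominates the circular mean of $U_\rho$, whose slope is $\rho(\{|y|\le r\})$.

\begin{definition}
Let $\rho^\circ:=\frac1{2\pi}\Delta M_\rho(|x|)$. Equivalently, $\rho^\circ$ is the rotation-invariant probability measure with $\rho^\circ(\{|x|\le r\})=rM_\rho'(r+)$ for $r>0$.
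\end{definition}

In general, $\rho^\circ$ differs from the average of $\rho$ over rotations. For example, $\delta_1^\circ$ gives mass $r/(1+r)$ to the disk of radius $r$ and has Lebesgue density $(2\pi|x|)^{-1}(1+|x|)^{-2}$.

\subsection{Imaginary time and the asymptotic distribution of zeros}

\begin{theorem}[Asymptotic zero distribution at irrational times]\label{theo:global}
Let $\alpha\in\R$ be irrational. Let $P_n\in\C[x]$ with $\deg P_n=n$, and suppose that $\zd{P_n}$ converges weakly to a probability measure $\rho$ on $\C$. Assume at least one of the following conditions.
\begin{itemize}
\item[(i)] The support of $\rho$ has zero area.
\item[(ii)] For a dense set of radii $r>0$, the set $\{|x|=r: U_\rho(x)=M_\rho(r)\}$ has zero length.
\end{itemize}
Then $\zd{\cH_{n,2\pi\ii\alpha}P_n}$ converges weakly to $\rho^\circ$.
\end{theorem}

Rotation-invariant limits of this kind are familiar for polynomials whose coefficients carry independent random factors; see Kabluchko and Zaporozhets~\cite{KZ}. Here one deterministic phase has this effect on all sequences $(P_n)$ covered by the theorem. The proof is given in Section~\ref{sec:proof_global}. Condition~(i) covers both settings of Theorem~\ref{theo:known}.

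\begin{corollary}[Positive and unitary limits]
Let $\alpha$ be irrational, $\deg P_n=n$, and let $\zd{P_n}$ converge weakly to a probability measure $\rho$.
\begin{itemize}
\item[(a)] The positive case: If $\rho$ is supported on $[0,\infty)$, then $\zd{\cH_{n,2\pi\ii\alpha}P_n}$ converges to the law of $YZ$, where $Y\sim\rho$ and $Z\sim\delta_1^\circ$ are independent. In particular, $\zd{H_n^*(\cdot\,;2\pi\ii\alpha)}\to\delta_1^\circ$.
\item[(b)] The unitary case: If $\rho$ is supported on the unit circle, then $\zd{\cH_{n,2\pi\ii\alpha}P_n}\to\rho^\circ$, and $\rho^\circ$ is invariant under $x\mapsto1/x$.
\end{itemize}
\end{corollary}
\begin{proof}
In~(a), $M_\rho(r)=U_\rho(-r)$, so that $rM_\rho'(r)=\int\frac r{r+y}\rho(\dd y)=\mathbb P[|YZ|\le r]$. In~(b), we have $U_\rho(1/\bar x)=U_\rho(x)-\log|x|$, and hence $M_\rho(1/r)=M_\rho(r)-\log r$.
\end{proof}

\begin{example}[Hermite polynomials]
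Take $P_n=H_n^*(\cdot\,;t/n)$ with $t\in\R$, so that $\rho=\mu^{(t)}$. The coefficients alternate in sign. By Stirling's formula and Lemma~\ref{lem:potentials} below,
\[
M_\rho(r)=\text{const}+\max_{0\le u\le1}\Big(u\log r-u\log u-(1-u)\log(1-u)+\frac t2u(1-u)\Big).
\]
This determines the limiting zero distribution of $H_n^*(\cdot\,;2\pi\ii\alpha+t/n)$. For $t\ge-4$, the centered disk of mass $u$ has radius $\frac u{1-u}\eee^{t(u-1/2)}$. For $t<-4$, the unit circle retains the mass $m>0$ solving $m=\tanh(|t|m/4)$, the spontaneous magnetization of the Curie--Weiss model.
\end{example}

\begin{example}[Laguerre polynomials]
If $\rho$ is compactly supported in $(0,\infty)$, the relation $\int\frac r{r+y}\rho(\dd y)=u$ is equivalent to $r=\frac{u}{(1-u)S_\rho(u-1)}$, where $S_\rho$ is the $S$-transform. For the multiplicative Laguerre polynomials of~\cite[Theorem~3.3]{Kab} with $\beta\in\R\setminus[-1,0]$ and $\gamma>0$, the centered disk of $\rho^\circ$-mass $u$ therefore has radius $\frac u{1-u}\eee^{-\gamma/(\beta+u)}$.
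\end{example}

\begin{remark}[On the assumptions]
Some condition on $\rho$ is necessary. The polynomials $H_n^*(\cdot\,;-2\pi\ii\alpha)$ have the limiting zero distribution $\delta_1^\circ$, but $\cH_{n,2\pi\ii\alpha}$ maps them to $(x-1)^n$.

Irrationality is necessary too. For $\alpha=p/q$, the multiplier has period $2q$ in $j$, so $H_n^*(x;2\pi\ii\alpha)=\sum_{w^{2q}=1}c_{w,n}(wx-1)^n$ with $|c_{w,n}|\le1$. Hence $\limsup\frac1n\log|H_n^*(x;2\pi\ii\alpha)|<\log(1+|x|)$ off finitely many rays. By Section~\ref{subsec:limits}, this excludes convergence to $\delta_1^\circ$.
\end{remark}

\section{Main results on individual zeros}

\subsection{Definition of the local parameters}
Throughout this section, the initial polynomial has positive zeros:
\begin{equation}\label{eq:P}
P(x)=\prod_{i=1}^n(x-y_i)=\sum_{j=0}^n(-1)^{n-j}a_jx^j,\qquad y_1,\dots,y_n>0 .
\end{equation}

\begin{definition}
For $k\in\{1,\dots,n\}$, define $t_k>0$, the \emph{variance} $v_k$ and the point $\xi_k(s)$ by
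\[
\sum_{i=1}^n\frac{t_k}{t_k+y_i}=k-\frac12,\qquad
v_k:=\sum_{i=1}^n\frac{t_ky_i}{(t_k+y_i)^2},\qquad
\xi_k(s):=\frac{a_{k-1}}{a_k}\,\eee^{s(k-\frac{n+1}2)} .
\]
For $\Re s\ge0$ and $v>0$, define a lattice in $\C$ and its rescaled minimal length by
\[
\Gamma(s,v):=2\pi\ii\,\Z+\Big(s+\frac1v\Big)\Z,\qquad Q(s,v):=v\min_{\omega\in\Gamma(s,v)\setminus\{0\}}|\omega| .
\]
\end{definition}

For imaginary time,
\[
Q(2\pi\ii\alpha,v)^2=\min_{(p,q)\in\Z^2\setminus\{0\}}\big(q^2+4\pi^2v^2(q\alpha+p)^2\big).
\]
As $v\to\infty$, this tends to infinity if and only if $\alpha$ is irrational. It is of order $v$ if $\alpha$ is badly approximable.

\subsection{Sunflowers}
The moduli of the points $\xi_k(2\pi\ii\alpha)$ increase with $k$, by Newton's inequalities, and consecutive points are turned by the angle $2\pi\alpha$. This is the rule used to model the seeds of a sunflower~\cite{Vog}.

\begin{theorem}[Location of individual zeros]\label{theo:sunflower}
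There are absolute constants $Q_0$ and $C$ with the following property. Let $P$ be as in~\eqref{eq:P} and let $\Re s\ge0$. To every index $k$ with $Q(s,v_k)\ge Q_0$ one can assign a simple zero $x_k$ of $\cH_{n,s}P$ so that different indices receive different zeros and
\[
x_k=\xi_k(s)\,\eee^{\zeta_k},\qquad|\zeta_k|\le\frac{C}{Q(s,v_k)^2}.
\]
\end{theorem}

\begin{example}
For $P=(x-1)^n$ we have $v_k=(k-\frac12)(n-k+\frac12)/n$. Fix an irrational $\alpha$. With a number of exceptions bounded independently of $n$, the zeros of $H_n^*(\cdot\,;2\pi\ii\alpha)$ are simple and are given by
\[
x_k=\frac k{n+1-k}\,\eee^{2\pi\ii\alpha(k-\frac{n+1}2)}(1+o(1)),\qquad\min(k,n-k)\to\infty .
\]
For badly approximable $\alpha$, the error is $O(1/v_k)$.

More generally, let $P_n$ have positive zeros and let $\zd{P_n}$ converge to a probability measure on $(0,\infty)$. For $\varepsilon n\le k\le(1-\varepsilon)n$, the numbers $t_k$ stay in a compact subset of $(0,\infty)$, and $v_k$ is of order $n$. So the theorem locates all but $o(n)$ zeros of $\cH_{n,2\pi\ii\alpha}P_n$.
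\end{example}

Besides~\cite{Nas,Lit,Tims}, the closest results concern the deformed exponential function $\sum_jq^{j(j-1)/2}x^j/j!$. For fixed $q$ inside the unit disk, asymptotics of its zeros in terms of ratios of consecutive coefficients were studied by Langley~\cite{Lan} and, for $0<q<1$, by Zhang~\cite{Zha}. Sokal~\cite{Sok} conjectured that the zeros are simple and separated in modulus, both for this function and for $H_n^*(\cdot\,;s)$ with $\Re s>0$. The recent preprint~\cite{DE} treats the conjectures on the deformed exponential through a description of its zeros for $|q|=1$. In Theorem~\ref{theo:sunflower} the initial zeros are arbitrary positive numbers, and in this generality simplicity fails without a further hypothesis.

\begin{remark}[Multiple zeros can occur]
Let $P=(x^2-2x\cosh\varepsilon+1)^4$. Then
\[
\eee^{-4z}(\cH_{8,s}P)(\eee^z)=\eee^{8s}\eee^{-\frac s2\partial_z^2}(2\cosh z-2\cosh\varepsilon)^4
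\]
is even in $z$, so a zero at $x=1$ is multiple. As $\varepsilon\to0$, locally uniformly in $t\in\C$,
\[
\varepsilon^{-8}(\cH_{8,\varepsilon^2t}P)(1)\to\E(1+tN^2)^4=1+4t+18t^2+60t^3+105t^4,
\]
where $N$ is standard normal. The first column of the Routh array of this quartic is $105,60,11,-\frac{16}{11},1$, so it has two zeros with $\Re t>0$. By Hurwitz's theorem, for small $\varepsilon$ the polynomial $\cH_{8,s}P$ has a multiple zero for some $s$ with $\Re s>0$.
\end{remark}

\subsection{Local limits and random lattices}
Let $P_n$ be polynomials of the form~\eqref{eq:P}, choose indices $k=k_n$, and write $v=v_{k_n}$. Let $Z_n(\alpha)$ be the counting measure of the zeros of
\[
z\mapsto(\cH_{n,2\pi\ii\alpha}P_n)\Big(\xi_k(2\pi\ii\alpha)\,\eee^{z\sqrt{2\pi/v}}\Big),
\qquad\text{and put}\qquad
\Gamma_n(\alpha):=\sqrt{\frac v{2\pi}}\;\Gamma(2\pi\ii\alpha,v).
\]
The lattice $\Gamma_n(\alpha)$ has covolume $1$. We identify lattices with their counting measures and use the vague topology.

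\begin{theorem}[Local structure of the zeros]\label{theo:lattice}
Suppose that the $P_n$ have positive zeros and that $v_{k_n}\to\infty$.
\begin{itemize}
\item[(a)] Deterministic time: If $\alpha_n\in\R$ and $\Gamma_n(\alpha_n)$ converges to a lattice $\Gamma_\infty$ of covolume $1$, then $Z_n(\alpha_n)\to\Gamma_\infty$.
\item[(b)] Random time: If $\alpha$ is a real random variable with a Lebesgue density, then $Z_n(\alpha)$ converges in distribution to a random lattice distributed according to the Haar probability measure on $\mathrm{SL}_2(\R)/\mathrm{SL}_2(\Z)$.
\end{itemize}
\end{theorem}

The limit in~(b) depends neither on the polynomials nor on the law of $\alpha$. Both theorems of this section are proved in Section~\ref{sec:proof_local}.

\section{Proof of Theorem~\ref{theo:global}}\label{sec:proof_global}

\subsection{Setup}
Let $\T=\R/\Z$, with Lebesgue measure $|\cdot|$ and $L^2$-norm $\|\cdot\|$, and write $e(\theta)=\eee^{2\pi\ii\theta}$. Let $\cS$ be the unitary operator on $L^2(\T)$ that multiplies the $j$-th Fourier coefficient by $\eee^{-\pi\ii\alpha j^2}$. Multiplying $P_n$ by a constant, we assume that $\frac1n\log|P_n|=U_{\zd{P_n}}$. Put $F_n:=\cH_{n,2\pi\ii\alpha}P_n$. For fixed $r>0$,
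\begin{equation}\label{eq:FS}
F_n(re(\theta))=(\cS f_n)\Big(\theta+\frac{\alpha n}2\Big),\qquad\text{where }f_n(\theta):=P_n(re(\theta)).
\end{equation}
Finally, let $A(r):=\{\theta\in\T:U_\rho(re(\theta))=M_\rho(r)\}$. This set is compact, by upper semicontinuity.

\subsection{Plan of the proof}
\begin{itemize}
\item[(1)] Since $\cS$ is unitary, each subsequential limit $W$ of $\frac1n\log|F_n|$ has maximum $M_\rho(r)$ on the circle of radius $r$.
\item[(2)] The function $f_n$ is concentrated near $A(r)$. An uncertainty principle shows that $\cS f_n$ cannot be small on an arc longer than $|A(r)|$.
\item[(3)] Under (i) or (ii), this forces $W(x)=M_\rho(|x|)$.
\end{itemize}
The reduction to lower bounds on arcs follows the pattern of~\cite{BNS,BBS}. Step~(2) replaces their estimates of Weyl sums, which use smoothness of the coefficients.

\subsection{Subsequential limits of the potentials}\label{subsec:limits}
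We extend $U_\nu$ and $M_\nu$ to probability measures on the Riemann sphere $\widehat\C$ by giving the kernel the value $0$ at $y=\infty$.

\begin{lemma}\label{lem:potentials}
If $\nu_n\to\nu$ weakly on $\widehat\C$, then $U_{\nu_n}\to U_\nu$ in $L^1_{\rm loc}(\C)$. Moreover, for compact $K\subset\C$ and $r>0$,
\[
\limsup_{n\to\infty}\max_KU_{\nu_n}\le\max_KU_\nu,\qquad\lim_{n\to\infty}M_{\nu_n}(r)=M_\nu(r).
\]
\end{lemma}
\begin{proof}
The kernel is a continuous function of $y\in\widehat\C$ with values in $L^1_{\rm loc}(\C)$, which gives the first claim. The second is Hartogs' lemma~\cite[Theorem~4.1.9]{Hor}, and it contains the upper bound in the third. By the maximum principle, $U_{\nu_n}\le M_{\nu_n}(r)$ on $\{|x|<r\}$. Hence $U_\nu\le\liminf M_{\nu_n}(r)$ almost everywhere on this disk, and then everywhere on it by subharmonicity. Continuity of $M_\nu$ gives the lower bound.
\end{proof}

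For a trigonometric polynomial with $n+1$ terms, the maximum and the $L^2$-norm differ at most by the factor $\sqrt{n+1}$. Therefore~\eqref{eq:FS} and Lemma~\ref{lem:potentials} give
\begin{equation}\label{eq:norms}
\lim_{n\to\infty}\frac1n\log\max_{|x|=r}|F_n(x)|=\lim_{n\to\infty}\frac1n\log\|f_n\|=M_\rho(r).
\end{equation}
Pass to any subsequence along which $\zd{F_n}$ converges weakly on $\widehat\C$, with limit $\nu$. We have $\frac1n\log|F_n|=U_{\zd{F_n}}+c_n$ with constants $c_n$, and these converge by~\eqref{eq:norms} and the lemma. Thus $\frac1n\log|F_n|$ converges in $L^1_{\rm loc}$ to the subharmonic function $W=U_\nu+\lim c_n$, and
\begin{equation}\label{eq:maxW}
\max_{|x|=r}W(x)=M_\rho(r)\qquad\text{for all }r>0 .
\end{equation}
So far, $\alpha$ may be any real number.

\subsection{An uncertainty principle}
We use the following theorem of Kahane~\cite{Kah} and Beurling; see also~\cite{OU}. If $I$ is an interval and $D\subset\Z$ satisfies
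\[
\lim_{R\to\infty}\ \sup_{a\in\R}\frac{\#(D\cap[a,a+R])}R<|I|,
\]
then there is $c>0$ such that, for all finitely supported sequences $(z_d)$,
\begin{equation}\label{eq:kahane}
\int_I\Big|\sum_{d\in D}z_d\,e(-dt)\Big|^2\dd t\ge c\sum_{d\in D}|z_d|^2 .
\end{equation}
We shall apply it to the visiting times of an irrational rotation. A related use of these sets occurs in the sampling theory of Matei and Meyer~\cite{MM}.

\begin{proposition}\label{prop:uncertainty}
Let $\alpha$ be irrational, let $G\subset\T$ be a finite union of arcs, and let $|G|<\ell<1$. There is a constant $C=C(\alpha,G,\ell)$ such that, for every arc $I$ of length $\ell$ and every $f\in L^2(\T)$,
\[
\|f\|\le C\big(\|f\|_{L^2(\T\setminus G)}+\|\cS f\|_{L^2(I)}\big).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: A uniform constant.} Choose $|G|<\ell'<\ell$. The orbits of the rotation by $\alpha$ equidistribute uniformly in the starting point. So there is $R\in\N$ such that each set $\{d\in\Z:\theta+d\alpha\in G\}$ has at most $\ell'R$ elements among any $R$ consecutive integers. Call a set with this property \emph{sparse}.

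There are countably many finite sparse sets. Place translates of all of them at mutual distances greater than $R$. Their union is sparse, so it satisfies~\eqref{eq:kahane}. That inequality is unaffected by translations of $D$ or $I$. Hence it holds with a single $c>0$ for all finite sparse sets and all arcs of length $\ell$.

\smallskip\noindent
\emph{Step 2: Functions vanishing outside $G$.} Put $(Vf)(\theta):=\eee^{\pi\ii\alpha}e(\theta)f(\theta+\alpha)$. Checking on the Fourier basis, we find
\[
(\cS Vf)(\theta)=e(\theta)(\cS f)(\theta).
\]
Suppose that $f=0$ outside $G$. Since $|(V^df)(\theta)|=|f(\theta+d\alpha)|$, the sequence $z_d=(V^df)(\theta)$, $1\le d\le m$, has sparse support. Apply~\eqref{eq:kahane} to it, integrate over $\theta$, and use that $\cS$ is unitary:
\[
c\|f\|^2\le\frac1m\int_I\Big\|\sum_{d=1}^me(-dt)V^df\Big\|^2\dd t
=\int_\T|(\cS f)(\theta)|^2\int_I\frac1m\Big|\sum_{d=1}^me(d(\theta-t))\Big|^2\dd t\,\dd\theta .
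\]
The inner integral is a Fej\'er mean of the indicator of $I$. Letting $m\to\infty$ gives $c\|f\|^2\le\|\cS f\|^2_{L^2(I)}$, by dominated convergence.

For general $f$, apply this to $f\mathbf 1_G$ and use $\|\cS(f\mathbf 1_{\T\setminus G})\|=\|f\|_{L^2(\T\setminus G)}$.
\end{proof}

\subsection{Identification of the limit}
We claim that $W(x)=M_\rho(|x|)$ for all $x\ne0$. Suppose not. The function $W$ is upper semicontinuous and $M_\rho$ is continuous. By~\eqref{eq:maxW}, there are then an open interval $J\subset(0,\infty)$ and a closed arc $I$ with $0<|I|<1$ such that
\begin{equation}\label{eq:gap}
W(re(\theta))<M_\rho(r),\qquad r\in J,\ \theta\in I .
\end{equation}

\smallskip\noindent
\emph{Step 1: We have $|A(r)|\ge|I|$ for all $r\in J$.} Otherwise, cover $A(r)$ by a finite union $G$ of open arcs with $|G|<|I|$. An upper semicontinuous function attains its maximum on a compact set. So Lemma~\ref{lem:potentials} provides $\delta>0$ such that, for large $n$ in our subsequence,
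\[
|f_n(\theta)|\le\eee^{n(M_\rho(r)-\delta)}\quad(\theta\notin G),\qquad
|F_n(re(\theta))|\le\eee^{n(M_\rho(r)-\delta)}\quad(\theta\in I).
\]
By~\eqref{eq:FS} and Proposition~\ref{prop:uncertainty}, applied to the arc $I+\alpha n/2$, we get $\|f_n\|\le2C\eee^{n(M_\rho(r)-\delta)}$. This contradicts~\eqref{eq:norms}.

The conclusion of Step~1 is incompatible with~(ii), so the claim is proved in that case.

\smallskip\noindent
\emph{Step 2: Condition (i).} By Step~1 and Fubini's theorem, the set $K=\{x:|x|\in J,\ U_\rho(x)=M_\rho(|x|)\}$ has positive area. By~(i), so does $K\cap O$ for some connected component $O$ of $\C\setminus(\operatorname{supp}\rho\cup\{0\})$. The function
\[
\psi(x)=\int\frac x{x-y}\,\rho(\dd y)
\]
is holomorphic on $O$, and $-\Im\psi$ is the angular derivative of $U_\rho$. This derivative vanishes on $K\cap O$, where $U_\rho$ is maximal along circles. Being harmonic, it vanishes on all of $O$. So $\psi$ equals a real constant $b$, and $U_\rho(x)=a+b\log|x|$ on $O$ for some $a\in\R$.

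Hence $M_\rho(r)=a+b\log r$ on a subset of $J$ of positive measure. A convex function that agrees with an affine function at three points agrees with it between them. So $M_\rho(|x|)$ is harmonic on an annulus $\{|x|\in J'\}$, with an open interval $J'\subset J$. On this annulus, $W(x)-M_\rho(|x|)$ is subharmonic and attains its maximum $0$, by~\eqref{eq:maxW}. It therefore vanishes identically, contrary to~\eqref{eq:gap}.

\subsection{Weak convergence}
Taking Laplacians shows that the restriction of $\nu$ to $\C$ is $\rho^\circ$. This is a probability measure, so $\nu=\rho^\circ$. All subsequential limits of $\zd{F_n}$ on $\widehat\C$ thus equal $\rho^\circ$, and Theorem~\ref{theo:global} follows. \qed

\section{Proof of Theorems~\ref{theo:sunflower} and~\ref{theo:lattice}}\label{sec:proof_local}

\subsection{Setup}
Fix $P$ and $k$, and write $v=v_k$ and $Q=Q(s,v)$. The letters $C,c$ denote positive absolute constants that may change from line to line. We always assume that $Q$ is sufficiently large. Since $2\pi\ii\in\Gamma(s,v)$, we have $v\ge Q/(2\pi)$, so $v$ is large too.

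Let $\Z'=\Z+\frac12$. For $m=j-k+\frac12\in\Z'$, put
\[
b_m:=b_*\,a_j\Big(\frac{a_{k-1}}{a_k}\Big)^j ,
\]
where $a_j=0$ for $j\notin\{0,\dots,n\}$ and $b_*>0$ is chosen in Lemma~\ref{lem:interpolation}. Then $b_{-1/2}=b_{1/2}$, and $(b_m)$ is log-concave by Newton's inequalities. Completing the square shows that $(\cH_{n,s}P)(\xi_k(s)\eee^\zeta)$ is a nonzero constant multiple of $\eee^{(k-1/2)\zeta}f(\zeta)$, where
\[
f(\zeta):=\sum_{m\in\Z'}b_m\,\eee^{\pi\ii m-sm^2/2+\zeta m}.
\]
We look for a zero of $f$ near $0$.

\subsection{Plan of the proof}
If $b_m$ were exactly $\eee^{-m^2/(2v)}$, then $f$ would be a theta function with zero set $\Gamma(s,v)$. For well approximable times, this theta function can be exponentially smaller than its terms, so a local limit theorem with a power error is not enough. We proceed as follows.
\begin{itemize}
\item[(1)] We write $b_m$ as a Gaussian times a polynomial in $m$, with an exponentially small error.
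\item[(2)] Then $f$ is essentially a differential operator applied to a theta function, and we can use the modular transformation exactly.
\item[(3)] Two terms dominate the transformed series, and Rouch\'e's theorem gives a simple zero.
\item[(4)] We let $\Re s\to\infty$ to show that different indices give different zeros.
\end{itemize}
Transformations of theta series were brought into this subject by Hardy and Littlewood and by Nassif~\cite{Nas}. Poisson summation was combined with saddle points by Chen and Littlewood~\cite{CL}.

\subsection{Analytic interpolation of the coefficients}
We use the classical representation of the coefficients by sums of Bernoulli variables; see~\cite{Pit}.

\begin{lemma}\label{lem:interpolation}
There is an absolute constant $c_0>0$ such that, for a suitable $b_*$ and some holomorphic function $E$ on $\{|u|\le c_0v\}$,
\[
b_m=\eee^{-m^2/(2v)+E(m)}\quad(m\in\Z',\ |m|\le c_0v),\qquad
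|E^{(i)}(u)|\le\frac{C(1+|u|)^{3-i}}{v^2}\quad(i=0,1,2).
\]
\end{lemma}
\begin{proof}
Let $X$ be a sum of independent Bernoulli variables with parameters $p_i=t_k/(t_k+y_i)$. Then $\mathbb P[X=j]$ is proportional to $a_jt_k^j$, and $Y=X-k+\frac12$ has mean $0$ and variance $v$. Put $\Phi(z)=\E\eee^{zY}$. For $|\theta|\le\pi$,
\[
|\Phi(\ii\theta)|=\prod_i\big(1-2p_i(1-p_i)(1-\cos\theta)\big)^{1/2}\le\eee^{-v\theta^2/5}.
\]
For $|z|\le\frac12$, the function $K=\log\Phi$ is holomorphic, $K(0)=K'(0)=0$, and
\[
K''(z)=\sum_i\frac{p_i(1-p_i)\eee^z}{(1-p_i+p_i\eee^z)^2}=v\,(1+O(|z|)).
\]
Fix an absolute $\varepsilon\in(0,\frac14)$ such that $|K''/v-1|\le\frac1{10}$ on $\{|z|\le2\varepsilon\}$. For $|u|\le\varepsilon v/100$, the equation $K'(z)=u$ has a unique solution $z_u$ in this disk, by contraction. It is holomorphic in $u$, and $|z_u|\le2|u|/v$. The function $\gamma(u)=K(z_u)-uz_u$ satisfies $\gamma'(u)=-z_u$. Hence
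\[
|\gamma(u)|\le\frac{|u|^2}v\le10^{-4}\varepsilon^2v,\qquad
\gamma''(u)=-\frac1{K''(z_u)}=-\frac1v+O\Big(\frac{|u|}{v^2}\Big).
\]

The entire function
\[
\varphi(u)=\frac1{2\pi\ii}\int_{-\pi\ii}^{\pi\ii}\Phi(z)\eee^{-uz}\dd z
\]
is real on $\R$, and $\varphi(m)=\mathbb P[Y=m]$ for $m\in\Z'$. Replace the segment $[-\ii\varepsilon,\ii\varepsilon]$ of the contour by the polygon through $z_u-\ii\varepsilon$ and $z_u+\ii\varepsilon$. Off the middle segment of this polygon, the bounds on $\Phi$ and $K''$ show that the integrand has modulus at most $\eee^{-\varepsilon^2v/6}$. At the point $z_u+\ii\theta$ of the middle segment, the integrand is $\exp(\gamma(u)-\frac v2\theta^2(1+\delta))$ with $|\delta|\le\frac1{10}$. Therefore
\[
\varphi(u)=\frac{\eee^{\gamma(u)}}{\sqrt{2\pi v}}\,\chi(u),\qquad
|\chi(u)-1|\le(0.9)^{-1/2}-1+C\eee^{-cv}\le\frac12 .
\]
Put $c_0=\varepsilon/200$. Cauchy's estimates give $(\log\chi)''=O(v^{-2})$ for $|u|\le c_0v$.

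For a suitable $b_*$, we have $b_m=\eee^{am}\varphi(m)/\varphi(0)$ with some $a\in\R$. Set
\[
E(u)=\log\frac{\varphi(u)}{\varphi(0)}+au+\frac{u^2}{2v},\qquad E(0)=0 .
\]
The bound on $E''$ has just been proved. The function $E$ is real for real $u$, and $E(-\frac12)=E(\frac12)$. So $E'$ vanishes somewhere in $(-\frac12,\frac12)$, and the other two bounds follow by integration.
\end{proof}

\subsection{Polynomial approximation and Gaussian smoothing}
Put $\kappa=10^{-3}$.

\begin{lemma}\label{lem:polynomial}
There are an absolute constant $c_1\in(0,c_0)$ and a polynomial $T$, independent of $s$, such that
\begin{align}
|T(u)|&\le2\eee\cdot\eee^{\kappa|u|^2/v},&&u\in\C,\label{eq:T1}\\
|T(u)-\eee^{E(u)}|&\le C\eee^{-cv},&&|u|\le c_1v,\label{eq:T2}\\
|b_m-T(m)\eee^{-m^2/(2v)}|&\le C\eee^{-c(v+|m|)},&&m\in\Z'.\label{eq:T3}
\end{align}
\end{lemma}
\begin{proof}
Choose an absolute $\varrho\in(0,c_0)$ such that $|E(u)|\le1+\kappa|u|^2/(4v)$ for $|u|\le\varrho v$. The Taylor coefficients $e_j$ of $\eee^E$ satisfy
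\[
|e_j|\le r^{-j}\eee^{1+\kappa r^2/(4v)},\qquad0<r\le\varrho v .
\]
Let $T(u)=\sum_{j\le\kappa\varrho^2v/2}e_ju^j$. For these $j$, the right-hand side increases with $r$ when $r\ge\varrho v$, so the bound holds for all $r>0$. Taking $r=2|u|$ gives~\eqref{eq:T1}. Taking $r=\varrho v$ for the remaining $j$, and $c_1=\varrho/\eee$, bounds the difference in~\eqref{eq:T2} by $C\eee^{-\kappa\varrho^2v/4}$.

For $|m|\le c_1v$, \eqref{eq:T3} follows from~\eqref{eq:T2}. In this range $\log b_m\le1-m^2/(4v)$, while $\log b_{\pm1/2}\ge-2$. Log-concavity then gives $b_m\le C\eee^{-c|m|}$ for $|m|>c_1v$. By~\eqref{eq:T1}, the same bound holds there for $|T(m)|\eee^{-m^2/(2v)}$.
\end{proof}

For $\sigma\in\C$, let $T_\sigma(u):=\E\,T(u+\sigma N)$, where $N$ is standard normal. This is a polynomial in $u$ and $\sigma^2$.

\begin{lemma}\label{lem:smoothing}
There is an absolute constant $c_2>0$ such that, whenever $|\sigma|^2\le v$,
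\begin{equation}\label{eq:Tglobal}
|T_\sigma(u)|\le6\,\eee^{2\kappa|u|^2/v},\qquad u\in\C,
\end{equation}
and $T_\sigma=\eee^R$ on $\{|u|\le c_2v\}$, where $R$ is holomorphic and
\begin{equation}\label{eq:R}
|R(u)|\le\frac{C(1+|u|+|\sigma|)^3}{v^2}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:T1} and $|u+\sigma N|^2\le2|u|^2+2vN^2$.

Fix an absolute $\delta\in(0,c_1/2)$ such that $v|E''|\le\frac12$ on the disk of radius $2\delta v$. The constant $c_2<\delta/3$ is chosen below. Let $|u|\le c_2v$ and put $B=1+|u|+|\sigma|$, so that $B\le2c_2v$ for large $v$. The map $w\mapsto u+\sigma^2E'(w)$ is a contraction of the disk $\{|w|\le1+2|u|\}$. Its fixed point $w$ depends holomorphically on $u$. With $\tau=\sigma E'(w)$, a shift of the contour in the Gaussian integral gives
\[
T_\sigma(u)=\eee^{-\tau^2/2}\,\E\big[T(w+\sigma N)\eee^{-\tau N}\big].
\]
By Lemma~\ref{lem:interpolation}, $|E(w)|+|\tau|^2\le CB^3/v^2$. In particular, each of $|E(w)|$, $|\tau|^2$ and $|w|^2/v$ is at most $Cc_2^2v$.

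Restrict the expectation to the event $\{|N|\le\delta\sqrt v\}$, and replace $T$ by $\eee^E$ on this event. By~\eqref{eq:T1}, \eqref{eq:T2} and $|\tau N|\le|\tau|^2+N^2/4$, the error is at most $C|\eee^{E(w)}|\,\eee^{Cc_2^2v-cv}$, with $C,c$ independent of $c_2$. On this event, the quantity $\Delta=E(w+\sigma N)-E(w)-\tau N$ satisfies
\[
|\Delta|\le\frac{N^2}4\qquad\text{and}\qquad|\Delta|\le\frac{C|\sigma|^2B}{v^2}\,N^2(1+|N|),
\]
by Taylor's formula. Using $|\eee^\Delta-1|\le|\Delta|\eee^{|\Delta|}$, we obtain
\[
T_\sigma(u)=\eee^{E(w)-\tau^2/2}\Big(1+O\Big(\frac{|\sigma|^2B}{v^2}+\eee^{Cc_2^2v-cv}\Big)\Big).
\]
Note that $|\sigma|^2B/v^2\le\min(2c_2,B^3/v^2)$. For small $c_2$, the error term is therefore at most $\min(\frac12,CB^3/v^2)$. Taking logarithms proves~\eqref{eq:R}.
\end{proof}

\subsection{The modular transformation}
For $\Re\lambda>0$, the odd Jacobi theta function
\[
\Theta(\zeta;\lambda):=\sum_{m\in\Z'}\eee^{\pi\ii m-\lambda m^2/2+\zeta m}
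\]
has simple zeros at the points of $2\pi\ii\Z+\lambda\Z$ and no other zeros. Its transformation law~\cite[Chapter~10]{Rad} can be stated as follows. Let $\omega=q\lambda+2\pi\ii p$ with coprime integers $p,q$, and put $h=2\pi\ii/\omega$ and $\sigma^2=q/\omega$. Then
\begin{equation}\label{eq:modular}
\Theta(\zeta;\lambda)=\epsilon\,\eee^{\sigma^2\zeta^2/2}\,\Theta(h\zeta;\lambda')
\end{equation}
with constants satisfying $|\epsilon|=|h|^{1/2}$, $\Re\lambda'=|h|^2\Re\lambda$ and $|\Im\lambda'|\le\pi$.

We take $\lambda=s+1/v$ and let $\omega$ be a shortest nonzero vector of $\Gamma(s,v)$. Write
\[
\Lambda:=\Re\lambda',\qquad\eta:=\frac{|h|^3}{v^2}.
\]
The lattice has covolume $2\pi\Re\lambda$, so Hermite's inequality gives $|\omega|^2\le\frac{4\pi}{\sqrt3}\Re\lambda$. Also $|q|\Re\lambda\le|\omega|\le2\pi$ and $\Re\lambda\ge1/v$. It follows that
\begin{equation}\label{eq:sizes}
\begin{gathered}
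|h|=\frac{2\pi v}Q\ge1,\qquad\Lambda\ge\max\Big(\sqrt3\,\pi,\frac{|h|^2}v\Big),\qquad|\sigma|^2\le\min\Big(v,\frac{|h|^2}5\Big),\\
\frac\eta{|h|}=\frac{4\pi^2}{Q^2},\qquad\frac1{v^2}\le\eta=\frac{8\pi^3v}{Q^3}\le\frac{2\pi\Lambda}Q .
\end{gathered}
\end{equation}
Define
\[
g(\zeta):=\epsilon^{-1}\eee^{-\sigma^2\zeta^2/2}f(\zeta),\qquad
u_\ell:=h\ell+\sigma^2\zeta,\qquad
g_\ell(\zeta):=\eee^{\pi\ii\ell-\lambda'\ell^2/2+h\ell\zeta}\,T_\sigma(u_\ell),\qquad\ell\in\Z'.
\]

\begin{proposition}\label{prop:dual}
Fix $L\ge2$ and let $Q$ be large enough, depending only on $L$. On the disk $\cD_L=\{|\zeta|\le L/|h|+Q^{-3/2}\}$,
\begin{equation}\label{eq:dual}
g(\zeta)=\sum_{\ell\in\Z'}g_\ell(\zeta)+O_L\big(\eee^{-\Lambda/8-cv}\big).
\end{equation}
If, in addition, $\eta\le1$ and $|h\zeta|\le L$, then
\begin{equation}\label{eq:theta_approx}
g(\zeta)=\Theta(h\zeta;\lambda')+O_L\big(\eta\,\eee^{-\Lambda/8}\big).
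\end{equation}
\end{proposition}
\begin{proof}
Writing $\eee^{\sigma^2\zeta^2/2+a\zeta}=\E\,\eee^{(a+\sigma N)\zeta}$ and shifting $N$ by $\sigma\zeta$, we find
\[
T(\partial_\zeta)\,\eee^{\sigma^2\zeta^2/2+a\zeta}=\eee^{\sigma^2\zeta^2/2+a\zeta}\,T_\sigma(a+\sigma^2\zeta).
\]
So~\eqref{eq:modular} gives the exact identity $T(\partial_\zeta)\Theta(\zeta;\lambda)=\epsilon\,\eee^{\sigma^2\zeta^2/2}\sum_\ell g_\ell(\zeta)$. On the other hand, by~\eqref{eq:T3},
\[
|f(\zeta)-T(\partial_\zeta)\Theta(\zeta;\lambda)|\le C\eee^{-cv-\Re s/8}\sum_{m\in\Z'}\exp\Big(-c|m|+|\zeta m|-\frac{\Re s}2\Big(m^2-\frac14\Big)\Big).
\]
The last sum is $O_L(1)$ on $\cD_L$. Indeed, if $|h|^2\ge v$, then $|\zeta|\le c/2$. If $|h|^2<v$, then $\Re s=\Lambda/|h|^2-1/v\ge4/|h|^2$, and the quadratic term absorbs $L|m|/|h|$ up to a constant.

Next, $|\epsilon^{-1}\eee^{-\sigma^2\zeta^2/2}|\le\eee^{L^2+v/Q^3}$ on $\cD_L$. Finally, $\Lambda=\Re s+1/v$ if $q=0$, while $\Lambda\le|h|^2|\omega|=4\pi^2v/Q$ if $q\ne0$. For large $Q$, these bounds prove~\eqref{eq:dual}, with a smaller $c$.

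Now let $\eta\le1$ and $|h\zeta|\le L$. Then $|u_\ell|\le(1+2L)|h\ell|$ and $|u_\ell|^2/v\le2\Lambda\ell^2+2L^2$. If $\eta|\ell|^3\le1$, then $|h\ell|\le v^{2/3}$, and~\eqref{eq:R} gives $T_\sigma(u_\ell)-1=O_L(\eta|\ell|^3)$. This case includes $\ell=\pm\frac12$. If $\eta|\ell|^3>1$, then~\eqref{eq:Tglobal} gives $T_\sigma(u_\ell)-1=O_L(\eta|\ell|^3\eee^{4\kappa\Lambda\ell^2})$. Summing these bounds against $\eee^{-\Lambda\ell^2/2+L|\ell|}$, and using $\eta\ge v^{-2}$, proves~\eqref{eq:theta_approx}.
\end{proof}

\subsection{Existence and location of the zero}
We work on $\cD_2$, where $|\sigma^2\zeta|\le|h|/2$ by~\eqref{eq:sizes}.

\smallskip\noindent
\emph{Step 1: The two main terms.} By~\eqref{eq:R}, $|R(u)|\le C\eta$ for $|u|\le2|h|$. Hence $|R''(u)|\le C\eta/|h|^2$ for $|u|\le|h|$. Write
\[
g_{1/2}+g_{-1/2}=2\ii\,G\sinh\frac D2,
\]
where
\[
D(\zeta):=h\zeta+R(u_{1/2})-R(u_{-1/2}),\qquad
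G(\zeta):=\exp\Big(-\frac{\lambda'}8+\frac{R(u_{1/2})+R(u_{-1/2})}2\Big).
\]
Then
\begin{equation}\label{eq:D}
|D(\zeta)-h\zeta|\le C\eta,\qquad|D'(\zeta)-h|\le\frac{C|h|}Q,\qquad|G(\zeta)|\ge\eee^{-\Lambda/8-C\eta}.
\end{equation}
For $|w|\le2$, the map $\zeta\mapsto\zeta+(w-D(\zeta))/h$ is therefore a contraction of $\cD_2$. Thus $D$ maps
\[
\Omega:=\{\zeta\in\cD_2:|D(\zeta)|\le1\}
\]
bijectively onto the closed unit disk, and the inverse extends holomorphically to $\{|w|<2\}$.

\smallskip\noindent
\emph{Step 2: Rouch\'e's theorem.} On $\Omega$ we have $|h\zeta|\le1+C\eta$. For $|\ell|\ge\frac32$ we also have $|u_\ell|\le\frac43|h\ell|$, so $2\kappa|u_\ell|^2/v\le0.004\,\Lambda\ell^2$. By~\eqref{eq:Tglobal}, \eqref{eq:sizes} and~\eqref{eq:D}, for large $Q$,
\[
\sum_{|\ell|\ge3/2}\frac{|g_\ell|}{|G|}\le6\sum_{|\ell|\ge3/2}\exp\Big(|\ell|-\Lambda\Big(0.49\,\ell^2-\frac18\Big)\Big)<0.27 .
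\]
The error in~\eqref{eq:dual}, divided by $|G|$, is at most $C\eee^{-cv+C\eta}<0.03$. Consequently,
\[
\Big|\frac gG-2\ii\sinh\frac D2\Big|<0.3\qquad\text{on }\Omega .
\]
Since $|2\sinh(w/2)|\ge0.9|w|$ for $|w|\le1$, Rouch\'e's theorem in the variable $w=D(\zeta)$ shows that $f$ has exactly one zero $\zeta_k$ in $\Omega$, and that it is simple.

\smallskip\noindent
\emph{Step 3: Location.} We claim that
\begin{equation}\label{eq:location}
|h\zeta_k|\le C\eta,\qquad\text{and hence}\qquad|\zeta_k|\le CQ^{-2}.
\end{equation}
By Step~2, $|D(\zeta_k)|\le\frac13$, so $|h\zeta_k|\le\frac13+C\eta$. Fix an absolute $\eta_0\in(0,1)$ for which $\eta\le\eta_0$ implies $|h\zeta_k|\le1$. If $\eta>\eta_0$, the claim already follows. If $\eta\le\eta_0$, pair the terms $\pm\ell$ of the theta series. For $|z|\le1$, this gives
\[
\eee^{\Lambda/8}|\Theta(z;\lambda')|\ge|z|\Big(0.9-\sum_{\ell\ge3/2}2\sinh(\ell)\,\eee^{-5(\ell^2/2-1/8)}\Big)\ge\frac{|z|}2 .
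\]
Now~\eqref{eq:location} follows from~\eqref{eq:theta_approx} at $\zeta=\zeta_k$.

\subsection{Different indices give different zeros}
We first check that $\zeta_k=\zeta_k(s)$ does not depend on the choice of the shortest vector. Replacing $\omega$ by $-\omega$ replaces $D$ by $-D$ and leaves $\Omega$ unchanged. If there are two non-proportional shortest vectors, then the covolume is at most $|\omega|^2$. This gives $\Lambda\le2\pi$ and $\eta\le4\pi^2/Q$. By~\eqref{eq:D} and~\eqref{eq:location}, for either choice the disk $\{|h\zeta|\le\frac12\}$ lies in $\Omega$ and contains $\zeta_k$. The two zeros therefore coincide.

Now replace $s$ by $s+t$ with $t\ge0$. Each $|q(\lambda+t)+2\pi\ii p|$ is nondecreasing in $t$, so $Q(s+t,v)\ge Q(s,v)$ and $\zeta_k(s+t)$ is defined. It is continuous in $t$. Indeed, let $t^{(j)}\to t$. Along a subsequence, the same pair $(p,q)$ gives a shortest vector for all $t^{(j)}$, and hence for $t$. For this pair, $h$, $\sigma^2$ and $D$ depend continuously on the time. So every limit point of $\zeta_k(s+t^{(j)})$ is a zero of $f$ in the set $\Omega$ belonging to $s+t$, and must equal $\zeta_k(s+t)$.

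Put $x_k(t)=\xi_k(s+t)\eee^{\zeta_k(s+t)}$. Let $k\ne k'$ be indices for which $Q(s,v_k)$ and $Q(s,v_{k'})$ are at least $Q_0$. The set $\{t\ge0:x_k(t)=x_{k'}(t)\}$ is closed. It is also open in $[0,\infty)$, because a simple zero has a unique continuation. It does not contain large $t$, because $\log|x_k(t)/x_{k'}(t)|=(k-k')t+O(1)$. Hence it is empty. This proves Theorem~\ref{theo:sunflower}. \qed

\subsection{Convergence to lattices}
We now prove Theorem~\ref{theo:lattice}.

\smallskip\noindent
\emph{Deterministic time.} The minimal length of $\Gamma_n(\alpha_n)$ converges to a positive number. Hence $Q$ and $|h|$ are of order $\sqrt v$, the number $\Lambda=|h|^2/v$ stays bounded, and $\eta\to0$. Every subsequence has a further subsequence along which $h\sqrt{2\pi/v}\to h_\infty\ne0$ and $\lambda'\to\lambda'_\infty$, with $\Re\lambda_\infty'>0$. By~\eqref{eq:theta_approx}, both functions
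\[
z\mapsto g\big(z\sqrt{2\pi/v}\big)\qquad\text{and}\qquad z\mapsto\Theta\big(hz\sqrt{2\pi/v};\lambda'\big)
\]
then converge locally uniformly to $\Theta(h_\infty z;\lambda_\infty')$. Their zeros are $Z_n(\alpha_n)$ and, by~\eqref{eq:modular}, $\Gamma_n(\alpha_n)$. Hurwitz's theorem shows that these have the same limit, which proves~(a).

\smallskip\noindent
\emph{Random time.} Identifying $\C$ with $\R^2$, we have
\[
\Gamma_n(\alpha)=\begin{pmatrix}y^{-1}&0\\0&y\end{pmatrix}\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}\Z^2,\qquad y=\sqrt{2\pi v}.
\]
If $\alpha$ has a density, this lattice converges in distribution to a Haar-random lattice as $y\to\infty$. This is the classical equidistribution of expanding horocycles; see~\cite[Section~2]{KM}. In particular, the lattices $\Gamma_n(\alpha)$ are tight. Fix a metric for the vague topology. By~(a) and a subsequence argument, the distance between $Z_n(a)$ and $\Gamma_n(a)$ tends to $0$ uniformly over those $a\in\R$ for which $\Gamma_n(a)$ lies in a given compact set of lattices. So the distance between $Z_n(\alpha)$ and $\Gamma_n(\alpha)$ tends to $0$ in probability, and~(b) follows. \qed

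\begin{thebibliography}{99}

\bibitem{BBS} J.~Benatar, A.~Borichev and M.~Sodin, \emph{Zero distribution of power series and binary correlation of coefficients}, arXiv:2104.04812.

\bibitem{BNS} A.~Borichev, A.~Nishry and M.~Sodin, \emph{Entire functions of exponential type represented by pseudo-random and random Taylor series}, arXiv:1409.2736.

\bibitem{CL} Y.~M.~Chen and J.~E.~Littlewood, \emph{Some new properties of power series}, Indian J. Math. \textbf{9} (1967).

\bibitem{EO} A.~Eremenko and I.~Ostrovskii, \emph{On the ``pits effect'' of Littlewood and Offord}, Bull. Lond. Math. Soc. \textbf{39} (2007); arXiv:0710.2870.

\bibitem{Hor} L.~H\"ormander, \emph{The analysis of linear partial differential operators I}, Springer, 1983.

\bibitem{Jal} J.~Jalowy, \emph{Heat flow and repeated differentiation of polynomials with i.i.d.\ roots}, arXiv:2609.24867.

\bibitem{Kab} Z.~Kabluchko, \emph{Zero distribution of multiplicative Hermite and Laguerre polynomials}, arXiv:2511.01456.

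\bibitem{KZ} Z.~Kabluchko and D.~Zaporozhets, \emph{Asymptotic distribution of complex zeros of random analytic functions}, Ann. Probab. \textbf{42} (2014), 1374--1395.

\bibitem{Kah} J.-P.~Kahane, \emph{Sur les fonctions moyenne-p\'eriodiques born\'ees}, Ann. Inst. Fourier \textbf{7} (1957), 293--314.

\bibitem{KM} D.~Kleinbock and G.~Margulis, \emph{Bounded orbits of nonquasiunipotent flows on homogeneous spaces}, Amer. Math. Soc. Transl. Ser.~2 \textbf{171} (1996), 141--172.

\bibitem{Lan} J.~K.~Langley, \emph{A certain functional-differential equation}, J. Math. Anal. Appl. \textbf{244} (2000), 564--567.

\bibitem{Lit} J.~E.~Littlewood, \emph{A ``pits effect'' for all smooth enough integral functions with a coefficient factor $\exp(n^2\alpha\pi i)$, $\alpha=\frac12(\sqrt5-1)$}, J. London Math. Soc. \textbf{43} (1968).

\bibitem{MM} B.~Matei and Y.~Meyer, \emph{Simple quasicrystals are sets of stable sampling}, Complex Var. Elliptic Equ. \textbf{55} (2010), 947--964.

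\bibitem{Nas} M.~Nassif, \emph{On the behaviour of the function $f(z)=\sum_{n}e^{\sqrt2\pi in^2}z^{2n}/n!$}, Proc. London Math. Soc. (2) \textbf{54} (1952).

\bibitem{OU} A.~Olevskii and A.~Ulanovskii, \emph{Functions with disconnected spectrum}, Amer. Math. Soc., 2016.

\bibitem{Pit} J.~Pitman, \emph{Probabilistic bounds on the coefficients of polynomials with only real zeros}, J. Combin. Theory Ser.~A \textbf{77} (1997), 279--303.

\bibitem{Rad} H.~Rademacher, \emph{Topics in analytic number theory}, Springer, 1973.

\bibitem{Sok} A.~D.~Sokal, \emph{Some wonderful conjectures (but almost no theorems) at the boundary between analysis, combinatorics and probability}, lecture, Institut Henri Poincar\'e, 2009.

\bibitem{Tims} S.~R.~Tims, \emph{Note on a paper by M.~Nassif}, Proc. London Math. Soc. (2) \textbf{54} (1952).

\bibitem{Vog} H.~Vogel, \emph{A better way to construct the sunflower head}, Math. Biosci. \textbf{44} (1979), 179--189.

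\bibitem{Zha} C.~Zhang, \emph{An asymptotic formula for the zeros of the deformed exponential function}, arXiv:1501.02700.

\bibitem{HF} \emph{Heat flow on polynomials: A proof of the heat flow conjecture and universality}, preprint, arXiv:2612.39626.

\bibitem{DE} \emph{Zeros of the deformed exponential and conjectures of Sokal}, preprint, arXiv:2612.50806.

\end{thebibliography}

\end{document}
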